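# Exact concave penalties and Lipschitz error bounds by lifting: compact sets and mixed 0–1 semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when auxiliary variables can turn a compact feasible set into the zero set of a nonnegative smooth concave function on a compact convex set, with a Lipschitz error bound. We first characterize the sets for which this is possible: they are those of finite upper box dimension for the time of travel at bounded acceleration. We then prove that, for every nonempty bounded mixed 0–1 semidefinite system with rational data and given variable bounds, such a representation can be computed in polynomial time. It uses only convex quadratic constraints and one concave quadratic function, and it requires no constraint qualification. This gives an exact penalty with exponent one for all Lipschitz objectives. Our bound on the penalty parameter is doubly exponential.

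**Keywords** DC programming · Concave programming · Exact penalty · Error bounds · Semidefinite programming · Reformulation

**Mathematics Subject Classification** 90C26 · 90C22 · 90C11 · 49J52

## 1 Introduction

Let $S\subset\mathbb R^n$ be nonempty and compact, let $f$ be Lipschitz, and consider the program

$$\alpha:=\min\{f(x):x\in S\}.\tag{P}$$

In DC (difference of convex functions) programming, one would like to replace (P) by

$$\min\{f(\pi z)+\tau p(z):z\in C\}.\tag{$P_\tau$}$$

Here $C\subset\mathbb R^N$ is compact and convex, $\pi$ keeps the first $n$ coordinates, and $p$ is smooth, concave and nonnegative on $C$. Set $T:=\{z\in C:p(z)=0\}$ and suppose that $\pi T=S$. The penalty is *exact* if $(P_\tau)$ has optimal value $\alpha$ and its solutions are the points of $T$ lying over the solutions of (P). The usual source of exactness is the error bound

$$d(z,T)\le\kappa\,p(z)\quad\text{for all }z\in C.\tag{1}$$

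Le Thi, Pham Dinh and Ngai [11] proved (1) when $C$ is a polytope, without any constraint qualification. Beyond polytopes, the known general results involve fractional powers.

- For mixed 0–1 programs with $k$ convex quadratic constraints, the penalty in [11, Theorem 8] is raised to the power $2^{-k}$, which comes from Wang and Pang [21].
- Linear matrix inequalities have exponents of the same kind. See Sturm [19] and the recent study [15].
- For subanalytic data, Luo, Pang, Ralph and Wu [13] obtain exactness with an unspecified exponent.

The unknown exponent and the lack of structure of the last penalty are the two difficulties that motivate [11]. Exact concave quadratic penalties are also known for nonconvex quadratic constraints, under regularity assumptions [14].

We remove the fractional powers by changing the convex set. There are three main results.

1. Every compact set has an exact concave quadratic penalty, if (1) is not required (Theorem 1).
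2. A compact set has a smooth concave penalty satisfying (1) if and only if a certain metric dimension of the set is finite (Theorem 2). This covers all compact subanalytic sets.
3. For nonempty mixed 0–1 semidefinite systems with rational data and given variable bounds, a concave quadratic penalty satisfying (1) can be computed in polynomial time, with $C$ defined by convex quadratic inequalities (Theorem 3).

The first two are existence results and do not provide a tractable description of $C$. The third does for error bounds what Ramana's extended dual [17] does for duality: it dispenses with the Slater condition at a polynomial cost in size. Unlike Ramana's dual, our reformulation is nonconvex.

Facial reduction [5] also yields a Lipschitz error bound, once the minimal face is known. However, that face may be irrational, and it varies with the exponentially many binary vectors. It must therefore be described by equations, which in turn need a Lipschitz error bound. General deflation [12] regularizes equations but doubles the number of unknowns at each step. Our main step is to include the minimal face in a flag of subspaces that is infinitesimally rigid, so that a single system of polynomial size suffices.

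Section 2 treats exact penalty without error bounds. Section 3 contains the two theorems on error bounds. Section 4 derives the penalty results and applies them to 0–1 programming.

## 2 Exact concave penalty without error bounds

The norm $\|\cdot\|$ is Euclidean. By Assouad's embedding theorem [1], for each $n$ there are $k$, $c$ and a map $\Phi:\mathbb R^n\to\mathbb R^k$ such that

$$2\|a-b\|\le\|\Phi(a)-\Phi(b)\|^2\le c\|a-b\|\quad\text{for all }a,b\in\mathbb R^n.$$

**Theorem 1** *Let $S\subset\mathbb R^n$ be nonempty and compact, and set*

$$C:=\operatorname{co}\{(a,\Phi(a),\|\Phi(a)\|^2):a\in S\},\qquad p(x,u,t):=t-\|u\|^2.$$

*If $f$ is $L$-Lipschitz on $\operatorname{co}S$, then $(P_\tau)$ is exact for all $\tau>L$.*

*Proof* Let $z=(x,u,t)\in C$ be a convex combination, with weights $\lambda_i$, of the points associated with $a_i\in S$. Then

$$p(z)=\frac12\sum_{i,j}\lambda_i\lambda_j\|\Phi(a_i)-\Phi(a_j)\|^2\ge\sum_{i,j}\lambda_i\lambda_j\|a_i-a_j\|\ge\sum_i\lambda_i\|a_i-x\|\ge d(x,S).$$

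Hence $\pi T=S$ and $f(x)+\tau p(z)\ge\alpha+(\tau-L)p(z)$. The conclusion follows. □

This proof bounds $d(\pi z,S)$ but not $d(z,T)$. The stronger bound (1) also excludes infeasible stationary points near $T$ (Proposition 4). We show next that some sets do not admit it.

## 3 Error bounds for smooth concave penalty functions

We call $(C,p)$ a *representation* of $S$ if

- $C$ is compact and convex;
- $p$ is concave and nonnegative on $C$ and has a Lipschitz gradient there;
- $\pi T=S$, and (1) holds for some $\kappa>0$.

The *residual* of a finite system $F_j(w)\le0$ is $\operatorname{res}(w):=\max_jF_j^+(w)$. An equation counts as two inequalities. The following is a quantitative form of the classical reduction to one reverse convex constraint [20].

**Proposition 1** *Let $D\subset\mathbb R^k$ be compact and convex, with $\|w\|\le R$ on $D$. Let the $F_j$ have $2M$-Lipschitz gradients on $D$, where $M>0$. Suppose that $Z:=\{w\in D:\operatorname{res}(w)=0\}$ is nonempty and that $d(w,Z)\le\kappa_0\operatorname{res}(w)$ on $D$. Then*

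$$C:=\{(w,t):w\in D,\ \|w\|^2\le t\le R^2,\ F_j(w)+M\|w\|^2\le Mt\ \ \forall j\},\qquad p(w,t):=t-\|w\|^2$$

*form a representation of $\pi Z$.*

*Proof* The functions $F_j+M\|\cdot\|^2$ are convex on $D$, so $C$ is compact and convex. On $C$ we have $p\ge0$ and $\operatorname{res}(w)\le Mp(w,t)$. Thus $T=\{(w,\|w\|^2):w\in Z\}$.

If $w'\in Z$ is nearest to $w$, then $|t-\|w'\|^2|\le p(w,t)+2R\|w-w'\|$. This gives (1) with $\kappa=1+(1+2R)\kappa_0M$. □

A smooth system on $\mathbb R^k$ with solution set $Z$ is called *regular* if $d(w,Z)=O(\operatorname{res}(w))$ near each solution. If $Z$ is nonempty and contained in a compact set $D$, such a bound then holds throughout $D$, by compactness [11, Theorem 2 and Remark 1]. We use three elementary facts.

* **(R1)** A system of equations whose Jacobian is injective at every solution is regular, and its solutions are isolated.
* **(R2)** Regularity is preserved when one adds a variable $v$ and an equation $v=\varphi(w)$, with $\varphi$ smooth, and replaces occurrences of $\varphi(w)$ by $v$.
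* **(R3)** Regularity is preserved by smooth changes of coordinates near the solutions, and by multiplying constraints by smooth functions that are positive there.

By (R2), a regular polynomial system becomes a regular quadratic one after variables are introduced for its monomials and their factors. For bounded degree this takes polynomial time.

### 3.1 The sets that have a representation

For $a,b\in S$, let $\rho(a,b)$ be the infimum of the numbers $\theta\ge0$ for which there is a differentiable curve $\gamma:\mathbb R\to S$ such that

$$\gamma=a\text{ on }(-\infty,0],\qquad\gamma=b\text{ on }[\theta,\infty),\qquad\gamma'\text{ is 1-Lipschitz}.\tag{2}$$

If there is no such curve, set $\rho(a,b)=+\infty$. Thus $\rho$ is the time needed to travel within $S$, from rest to rest, with acceleration at most one. A curve as in (2) satisfies $\|\gamma'\|\le\theta$, so $\|a-b\|\le\rho(a,b)^2$.

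An *$\varepsilon$-net* is a set $A\subset S$ such that every point of $S$ is at $\rho$-distance less than $\varepsilon$ from some point of $A$. Let $\nu(\varepsilon)\le+\infty$ be the least size of an $\varepsilon$-net. We define the *inertial dimension* of $S$ by

$$\operatorname{idim}S:=\limsup_{\varepsilon\to0^+}\frac{\log\nu(\varepsilon)}{\log(1/\varepsilon)}.$$

**Theorem 2** *For a nonempty compact set $S\subset\mathbb R^n$, the following are equivalent.*

(i) *$S$ has a representation.*

(ii) *$\operatorname{idim}S<+\infty$.*

(iii) *For some $k$, the set $S$ is the union of the images of finitely many maps $[0,1]^k\to\mathbb R^n$ with Lipschitz derivatives.*

*In that case there is a representation with $\lfloor\operatorname{idim}S\rfloor+3$ auxiliary variables and $p(w,t)=t-\|w\|^2$. Every representation in $\mathbb R^N$ satisfies $2N\ge\operatorname{idim}S$.*

The first part of the proof uses a midpoint argument familiar from sets of positive reach [4,7]. The second adapts the nested cubes of Kaufman [10]; see also [8].

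*Proof* (i)⇒(ii). Let $\nabla p$ be $M$-Lipschitz, with $M>0$, and set $K:=\kappa M/8$. For $z,z'\in T$ we have $p((z+z')/2)\le M\|z-z'\|^2/8$. By (1),

$$d\big((z+z')/2,T\big)\le K\|z-z'\|^2.\tag{3}$$

Fix $a,b\in T$ with $0<\delta:=\|a-b\|\le1/(32K)$. Start with the chain $a,b$. Between every two consecutive points insert a point of $T$ nearest to their midpoint, and repeat. Let $2^{-j}u_j$ be the longest step after $j$ rounds. By (3),

$$u_0=\delta,\qquad u_{j+1}\le u_j+2K2^{-j}u_j^2 .$$

Induction gives $u_j\le\delta+16K\delta^2\le2\delta$.

For $h=2^j$, choose a chain $a=z_0,\dots,z_h=b$ in $T$ minimizing $\sum_i\|v_i\|^2$, where $v_i:=z_{i+1}-z_i$. By the preceding construction, the minimum is at most $4\delta^2/h$. By minimality, each interior $z_i$ is a point of $T$ nearest to $(z_{i-1}+z_{i+1})/2$. Hence (3) yields

$$\|v_i-v_{i-1}\|\le4K\big(\|v_i\|^2+\|v_{i-1}\|^2\big).\tag{4}$$

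Summing, we get $\sum_i\|v_i-v_{i-1}\|\le32K\delta^2/h\le\delta/h$. Some $v_i$ has norm at most $2\delta/h$, so all have norm at most $3\delta/h$. Then (4) gives $\|v_i-v_{i-1}\|\le3\delta/h^2$.

Interpolate linearly with $z_i$ at time $i/h$, and let $h\to\infty$ along a subsequence. The limit is a curve $\gamma:[0,1]\to T$ from $a$ to $b$ whose derivative is bounded by $3\delta$ and is $3\delta$-Lipschitz.

Let $\chi(s):=3s^2-2s^3$ on $[0,1]$, extended by constants. The curve $t\mapsto\pi\gamma(\chi(t/\theta))$ has acceleration at most $3\delta(9/4+6)/\theta^2\le25\delta/\theta^2$. Therefore

$$\rho(\pi a,\pi b)\le5\|a-b\|^{1/2}.$$

The set $T$ is covered by $O(\delta^{-N})$ balls of radius $\delta$ centered in $T$. It follows that $\operatorname{idim}S\le2N$.

(ii)⇒(iii). Set $k:=\lfloor\operatorname{idim}S\rfloor+1$. Choose $e$ with $\operatorname{idim}S<e<k$, and $\lambda\in(0,1)$ with $4^k\lambda^{k-e}<1$. For $j\ge0$, take a $\lambda^j$-net $A_j$ with $O(\lambda^{-je})$ points.

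Form a forest whose nodes of level $j$ are copies of the points of $A_j$. Write $|v|$ for the level of a node $v$ and $a_v$ for its point. If $|v|\ge1$, choose as parent a node $v^-$ of the preceding level with

$$\rho(a_{v^-},a_v)<\theta_v:=\lambda^{|v|-1}.$$

Let $\gamma_v$ be a curve from $a_{v^-}$ to $a_v$ satisfying (2) with $\theta=\theta_v$.

Define $s_v>0$ by the following sum over $v$ and all its descendants $u$, which converges by the choice of $\lambda$:

$$s_v^k:=\sum_u4^{k(|u|-|v|)}\lambda^{k|u|}.$$

Then

$$s_v\ge\lambda^{|v|},\qquad\sum_{u^-=v}(4s_u)^k\le s_v^k.\tag{5}$$

Fix one of the finitely many trees, with root $o$. We place closed cubes $Q_v\subset\mathbb R^k$ of side $s_v$ so that the concentric doubles $2Q_u$ of the children of $v$ lie in $Q_v$ and have disjoint interiors. To do this, round each $2s_u$ up to a number of the form $2^{-i}s_v$. By (5), cubes with these sides have total volume at most $s_v^k$. They can therefore be placed as dyadic subcubes of $Q_v$, the largest first.

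Take a smooth function $\psi:\mathbb R^k\to[0,1]$ that equals one on $[-1/2,1/2]^k$ and has support in $(-1,1)^k$. For $v\ne o$, let $c_v$ be the center of $Q_v$ and put

$$\varphi_v(\xi):=\gamma_v\Big(\theta_v\,\psi\Big(\frac{\xi-c_v}{s_v}\Big)\Big)-a_{v^-},\qquad\Phi^j:=a_o+\sum_{1\le|v|\le j}\varphi_v .$$

The map $\varphi_v$ vanishes outside $\operatorname{int}2Q_v$ and equals $a_v-a_{v^-}$ on $Q_v$. For each $\xi$, the nodes with $\xi\in\operatorname{int}2Q_v$ form a chain, along which the sum telescopes. Thus $\Phi^j$ takes its values in $S$. Since $\|\varphi_v\|\le\theta_v^2$ and nodes of the same level have disjoint supports, $\Phi^j$ converges uniformly to a map $\Phi$ with values in $S$.

The derivative of $\varphi_v$ is Lipschitz with constant at most $c\,\theta_v^2/s_v^2\le c\lambda^{-2}$, where $c$ depends only on $\psi$. This derivative vanishes outside $(\operatorname{int}2Q_v)\setminus Q_v$, and these sets are pairwise disjoint. Hence the second derivative of every $\Phi^j$ is bounded almost everywhere by $c\lambda^{-2}$. By the Arzelà–Ascoli theorem, $\Phi$ has a Lipschitz derivative.

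Finally, $\Phi=a_v$ on the boundary of $Q_v$. The union of the sets $\Phi(Q_o)$ over all trees is therefore a compact subset of $S$ containing every $A_j$. Since $\|a-b\|\le\rho(a,b)^2$, this union is $S$. Rescaling the cubes gives (iii).

(iii)⇒(i). Let the maps be $\Phi_1,\dots,\Phi_J$, and let $\ell_1,\dots,\ell_J$ be the Lagrange polynomials for the nodes $1,\dots,J$. On $D:=\operatorname{co}S\times[0,1]^k\times[1,J]$ consider the equations

$$x=\sum_i\ell_i(s)\Phi_i(\xi),\qquad\prod_i(s-i)=0.$$

Their solutions are the points $(\Phi_i(\xi),\xi,i)$. Given $(x,\xi,s)\in D$, round $s$ to a nearest integer $i$ and replace $x$ by $\Phi_i(\xi)$. This moves the point by at most a constant times the residual. Proposition 1 now gives a representation with $k+2$ auxiliary variables. □

**Corollary 1** *Every nonempty compact set $S$ definable in an o-minimal structure on the real field has a representation with at most $2\dim S+3$ auxiliary variables and $p$ quadratic. This applies in particular to compact subanalytic sets.*

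*Proof* By the parametrization theorem of Pila and Wilkie [16], $S$ is the union of the images of finitely many $C^2$ maps $\phi:(0,1)^{\dim S}\to S$ with bounded derivatives up to order two. Traversing segments by means of $\chi$ gives $\rho(\phi(\xi),\phi(\xi'))=O(\|\xi-\xi'\|^{1/2})$. Thus $\operatorname{idim}S\le2\dim S$. □

**Corollary 2** *A nonempty compact set has a representation with $p$ quadratic and $C$ defined by finitely many convex quadratic inequalities if and only if it is semialgebraic.*

*Proof* Necessity follows from the Tarski–Seidenberg theorem.

Conversely, $S$ is a finite union of compact basic closed sets [3, Theorem 2.7.2]. With squared slack variables, each of these is the projection of a compact real algebraic set. By resolution of singularities [9] and induction on the dimension, $S$ is the union of the images of finitely many compact nonsingular algebraic sets $W_i\subset\mathbb R^k$ under rational maps $P_i/q_i$, with $q_i\ne0$ on $W_i$.

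Generators of the ideal of $W_i$, together with $q_ix=P_i$, form a regular system, since at each solution their Jacobian has rank equal to the codimension of the solution manifold. Multiply the $i$th system by $\prod_{j\ne i}(s-j)$ and add the equation $\prod_j(s-j)=0$. The combined system is regular, and its solution set is compact and projects onto $S$. Apply (R2) and Proposition 1, with $D$ a ball. □

*Remark 1* A compact set with infinitely many connected components has infinite inertial dimension. So does the graph over $[0,1]$ of a $C^1$ function whose derivative is Lipschitz on no interval, because it contains no nonconstant curve satisfying (2). These sets have exact concave penalties by Theorem 1, but no choice of auxiliary variables gives (1).

### 3.2 Representations of polynomial size for mixed 0–1 semidefinite systems

Corollary 2 gives no useful bound on the size of a representation. We now obtain a polynomial bound for the sets

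$$S=\{(x,y)\in\{0,1\}^n\times\mathbb R^m:A(x,y)\succeq0\},\qquad A(x,y):=A_0(x)+\sum_{j=1}^my_jA_j.\tag{6}$$

The matrices belong to the space $\mathbb S^r$ of symmetric $r\times r$ matrices, with the trace inner product, and $A_0$ is affine in $x$. In this subsection $\pi$ keeps the coordinates $(x,y)$.

**Theorem 3** *Let the data in (6) be rational, of total bit length $\ell$, and suppose that $\emptyset\ne S\subset[-1,1]^{n+m}$. Then a representation of $S$ can be computed in time polynomial in $\ell$, in which $C$ is defined by rational convex quadratic inequalities and $p(w,t)=t-\|w\|^2$. The bound (1) holds with $\kappa=2^{2^{P(\ell)}}$ for a fixed polynomial $P$.*

The proof rests on two propositions, which hold for real data.

Given numbers $\omega_1,\dots,\omega_r$, assign the *weight* $\omega_i+\omega_j$ to the matrix position $(i,j)$. The *leading part* $\overline E$ of a nonzero $E\in\mathbb S^r$ is obtained by keeping only its nonzero entries of largest weight. For a subspace $\mathcal M\subset\mathbb S^r$, let $\overline{\mathcal M}$ be the span of the leading parts of its nonzero elements.

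Order the positions $i\le j$ by decreasing weight, and let $(E_b)$ be the reduced echelon basis of $\mathcal M$. Each $E_b$ has entry one at its pivot, whose weight we call $w_b$. It has entry zero at the other pivots and at all positions of weight greater than $w_b$. The matrices $\overline E_b$ form a basis of $\overline{\mathcal M}$. With $D_\mu:=\operatorname{diag}(\mu^{\omega_i})$, we have $\mu^{w_b}D_\mu^{-1}E_bD_\mu^{-1}\to\overline E_b$ as $\mu\to0^+$. Consequently, as subspaces,

$$D_\mu^{-1}\mathcal MD_\mu^{-1}\to\overline{\mathcal M},\qquad D_\mu\mathcal M^\perp D_\mu\to\overline{\mathcal M}^{\perp}.\tag{7}$$

**Proposition 2** *Let $\mathcal L\subset\mathbb S^r$ be a subspace. There are numbers $0\le\omega_1\le\dots\le\omega_r\le1/2$ and an invertible matrix $G$, with columns $g_i$, such that the following hold for $\mathcal M:=G^T\mathcal LG$.*

(a) *Every positive semidefinite matrix in $\mathcal L$ vanishes on $\operatorname{span}\{g_i:\omega_i>0\}$, and one of them has exactly this kernel.*

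(b) *If a vector of $\operatorname{span}\{g_j:\omega_j\ge\omega_i\}$ vanishes at all the coordinates where $g_i$ equals $0$ or $1$, then it is zero.*

(c) *Let $N$ be an $r\times r$ matrix with $N_{ij}=0$ unless $\omega_i>\omega_j$. If $NE+EN^T\in\overline{\mathcal M}$ for all $E\in\overline{\mathcal M}$, then $N=0$.*

*Proof* We use a central path of the kind studied in [18]. For $\mu>0$, let $X_\mu$ minimize $\operatorname{tr}X-\log\det X$ over the positive definite matrices of $\mathcal L+\mu I$. This function is strictly convex with compact sublevel sets. Thus $X_\mu$ exists and is the unique positive definite solution of

$$X_\mu-\mu I\in\mathcal L,\qquad X_\mu^{-1}-I\in\mathcal L^\perp.\tag{8}$$

In particular, it is semialgebraic in $\mu$.

The two matrices in (8) are orthogonal, so $\operatorname{tr}X_\mu+\mu\operatorname{tr}X_\mu^{-1}=r(1+\mu)$. The matrices $X_{2\mu}-2X_\mu\in\mathcal L$ and $X_\mu^{-1}-X_{2\mu}^{-1}\in\mathcal L^\perp$ are also orthogonal, so

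$$\langle X_{2\mu},X_\mu^{-1}\rangle+2\langle X_\mu,X_{2\mu}^{-1}\rangle=3r.$$

For $\mu\le1$, these identities give

$$\frac{\mu}{2r}I\preceq X_\mu\preceq2rI,\qquad X_{2\mu}\preceq3rX_\mu.\tag{9}$$

For $u\ne0$, the positive semialgebraic function $u^TX_\mu u$ is asymptotic, as $\mu\to0^+$, to a positive multiple of $\mu^{2\omega(u)}$. The number $\omega(u)$ is rational and lies in $[0,1/2]$ by (9). The sets $F_a:=\{0\}\cup\{u:\omega(u)\ge a\}$ are nested subspaces, so $\omega$ takes finitely many values.

Starting with the smallest nonzero $F_a$, choose nested sets $I_a$ of coordinates such that the restriction $F_a\to\mathbb R^{I_a}$ is bijective. For each index newly added to $I_a$, take the vector of $F_a$ whose restriction is the corresponding unit vector. These vectors form a basis $g_1,\dots,g_r$. Order it so that the numbers $\omega_i:=\omega(g_i)$ are nondecreasing. Then $F_a=\operatorname{span}\{g_j:\omega_j\ge a\}$, and (b) holds.

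If $E\in\mathcal L$ is positive semidefinite, (8) gives $\langle E,X_\mu^{-1}\rangle=\operatorname{tr}E$, whence $E\preceq(\operatorname{tr}E)X_\mu$. Thus $Eu=0$ whenever $\omega(u)>0$. The limit of $X_\mu$ as $\mu\to0^+$ is a positive semidefinite element of $\mathcal L$ whose kernel consists of these vectors and zero. This proves (a).

To prove (c), set $Y_\mu:=D_\mu^{-1}G^TX_\mu GD_\mu^{-1}$. This positive definite matrix is semialgebraic in $\mu$ and has a bounded diagonal, so it converges to some $Y\succeq0$.

We claim that $Y\succ0$. By the choice of the basis, $\ker Y$ contains no nonzero vector supported on indices with the same $\omega_i$. In other words, it contains no eigenvector of $D_2$. On the other hand, (9) gives $D_2YD_2\preceq3rY$, so $\ker Y$ is invariant under the diagonal matrix $D_2$. Hence $\ker Y=\{0\}$.

Passing to the limit in (8) with the help of (7), we obtain

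$$Y-P_1\in\overline{\mathcal M},\qquad Y^{-1}-P_0\in\overline{\mathcal M}^\perp,$$

where

$$P_1:=\lim\mu D_\mu^{-1}G^TGD_\mu^{-1},\qquad P_0:=\lim D_\mu G^{-1}G^{-T}D_\mu .$$

The matrix $P_1$ is supported where $\omega_i=\omega_j=1/2$, and $P_0$ is supported where $\omega_i=\omega_j=0$. For $N$ as in (c), it follows that $NP_1=0$ and $P_0N=0$.

The map $E\mapsto NE+EN^T$ preserves $\overline{\mathcal M}$, so its adjoint $E\mapsto N^TE+EN$ preserves $\overline{\mathcal M}^\perp$. Therefore

$$V:=NY+YN^T\in\overline{\mathcal M},\qquad Y^{-1}VY^{-1}=N^TY^{-1}+Y^{-1}N\in\overline{\mathcal M}^\perp .$$

Thus $\operatorname{tr}(VY^{-1}VY^{-1})=0$, which forces $V=0$. The matrix $Y^{-1/2}NY^{1/2}$ is then both skew-symmetric and nilpotent. Hence $N=0$. □

We now turn this rigidity into equations. Fix $x\in\{0,1\}^n$ and set $S_x:=\{y:A(x,y)\succeq0\}$. For $c=(c^0,\dots,c^m)$, write $\mathcal A_x(c):=c^0A_0(x)+\sum_{j\ge1}c^jA_j$. Consider the system

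$$\begin{aligned}
&GH=I,\qquad E_b=G^T\mathcal A_x(c_b)G\quad(b=0,\dots,m),\\
&G^TA(x,y^0)G=BB^T,\qquad B^TUB=\Delta,\\
&\langle U,G^TA_jG\rangle=0\quad(j=1,\dots,m).
\end{aligned}\tag{10}$$

The unknowns are $G,H,B\in\mathbb R^{r\times r}$, $\ E_b,U,\Delta\in\mathbb S^r$, $\ c_b\in\mathbb R^{m+1}$ and $y^0\in\mathbb R^m$. We collect them in a vector $\zeta$. A coordinate of a solution is called *frozen* if its value is $0$ or $1$.

**Proposition 3** *If $S_x$ is nonempty and bounded, then (10) has a solution $\zeta$ with the following properties.*

(a) *For each $y\in S_x$ there is $Y\succeq0$ with $G^TA(x,y)G=BYB^T$ and $\operatorname{tr}Y\le r$.*

(b) *If $\dot\zeta$ solves the linearization of (10) at $\zeta$ and vanishes at all frozen coordinates, then $\dot\zeta=0$.*

*Proof* Apply Proposition 2 to the range $\mathcal L$ of $\mathcal A_x$, and put $H:=G^{-1}$. Let the $E_b$ be the echelon basis of $\mathcal M$, completed by zero matrices if necessary. Choose each $c_b$ with minimal support.

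Set $Z(y):=G^TA(x,y)G$, and let $q$ be the number of indices with $\omega_i=0$. A subscript $q$ will denote the upper left $q\times q$ block, which may be empty. By Proposition 2(a), $Z(y)$ vanishes outside this block for all $y\in S_x$.

Moreover, $Z(y)_q\succ0$ for some $y\in S_x$. Indeed, take the matrix with the exact kernel in Proposition 2(a) and write it as $\mathcal A_x(c)$. Add a large multiple of a feasible matrix $A(x,y')$, so that the coefficient of $A_0(x)$ becomes positive, and divide by that coefficient.

Let $y^0$ maximize $\det Z(y)_q$ on $S_x$. It is a local maximizer of $\log\det Z(y)_q$ on the affine space where $Z(y)$ vanishes outside the block. Lagrange multipliers for these linear equations give $U\in\mathbb S^r$ such that

$$U_q=Z(y^0)_q^{-1},\qquad\langle U,G^TA_jG\rangle=0\quad(j=1,\dots,m).$$

Choose such a $U$ with minimal support outside the block. Let $B$ be the lower triangular Cholesky factor of $Z(y^0)_q$, bordered by zeros, and let $\Delta:=\operatorname{diag}(I_q,0)$. Then (10) holds.

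For $y\in S_x$, let $Y$ be $B_q^{-1}Z(y)_qB_q^{-T}$, bordered by zeros. Then

$$\operatorname{tr}Y=\langle U,Z(y)\rangle=\langle U,Z(y^0)\rangle=q,$$

which proves (a).

Now let $\dot\zeta$ be as in (b), and write $\dot G=G\Theta^T$. The equations for the $E_b$ give

$$\dot E_b=\Theta E_b+E_b\Theta^T+M_b,\qquad M_b:=G^T\mathcal A_x(\dot c_b)G\in\mathcal M.$$

Suppose that $\Theta_{ij}\ne0$ for some $i,j$ with $\omega_i>\omega_j$. Let $\delta>0$ be the largest value of $\omega_i-\omega_j$ over the nonzero entries of $\Theta$, and let $N\ne0$ consist of the entries attaining it.

For $E_b\ne0$, the matrix $\Theta E_b+E_b\Theta^T$ vanishes at weights above $w_b+\delta$, and its part of weight $w_b+\delta$ is $N\overline E_b+\overline E_bN^T$. But $\dot E_b$ vanishes at all weights above $w_b$, since those coordinates are frozen. Hence $N\overline E_b+\overline E_bN^T$ is either zero or the leading part of $-M_b$. In both cases it lies in $\overline{\mathcal M}$. As the $\overline E_b$ span $\overline{\mathcal M}$, this contradicts Proposition 2(c).

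It follows that $\dot g_i=\sum_j\Theta_{ij}g_j$ lies in $\operatorname{span}\{g_j:\omega_j\ge\omega_i\}$. Proposition 2(b) gives $\dot G=0$, and so $\dot H=0$. Then $\dot E_b$ belongs to $\mathcal M$ and vanishes at every pivot, so $\dot E_b=0$. The minimality of the support of $c_b$ gives $\dot c_b=0$.

The frozen coordinates force $\dot\Delta=0$, and they force $\dot B$ to be lower triangular and supported in the block. Thus

$$\dot Z:=\sum_j\dot y^0_j\,G^TA_jG=\dot BB^T+B\dot B^T$$

is supported in the block. Put $V:=B_q^{-1}\dot Z_qB_q^{-T}$. Linearizing $B^TUB=\Delta$ gives $B_q^T\dot U_qB_q=-V$. The last equations of (10) give $\langle\dot U,G^TA_jG\rangle=0$ for all $j$. Therefore

$$0=\langle\dot U,\dot Z\rangle=-\langle V,V\rangle,$$

so $\dot Z=0$ and $\dot U_q=0$.

The matrices $A_1,\dots,A_m$ are linearly independent because $S_x$ is nonempty and bounded. Hence $\dot y^0=0$. The matrix $B_q^{-1}\dot B_q$ is triangular and skew-symmetric, so $\dot B=0$. Finally, $\dot U=0$ by the minimality of the support of $U$. □

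We also need a consequence of effective quantifier elimination [2, Theorem 14.16] and Cauchy's bound on roots.

* **(Q)** Let a subset of $\mathbb R$ be defined by a prenex formula of bit length $\ell$, with at most two blocks of quantifiers and rational polynomials of bounded degree. Then its boundary points have absolute value at most $2^{2^{\operatorname{poly}(\ell)}}$.

*Proof of Theorem 3.* *Step 1: a finite regular system.* We let binary variables choose the frozen coordinates, and we impose injectivity of the Jacobian by a further equation.

For each coordinate $\zeta_l$, introduce variables $a_l,b_l$. Let $\Psi=0$ denote (10) together with the equations $a_l(\zeta_l-b_l)=0$. Let $J$ be the Jacobian of $\Psi$ with respect to $\zeta$. With a new square matrix $\Gamma$, consider

$$x_i^2=x_i,\qquad a_l^2=a_l,\qquad b_l^2=b_l,\qquad\Psi=0,\qquad\Gamma J^TJ=I,\tag{11}$$

in the unknowns $u:=(x,a,b,\zeta,\Gamma)$.

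The Jacobian of (11) is injective at every solution. Indeed, the first three groups of linearized equations give $\dot x=0$ and $\dot a=\dot b=0$. Since $J^TJ$ is invertible, the fourth gives $\dot\zeta=0$ and the fifth gives $\dot\Gamma=0$. By (R1), the system is regular. Its solution set is algebraic and discrete, hence finite.

For each binary $x$ with $S_x\ne\emptyset$, the solution in Proposition 3 extends to a solution of (11). Take $a_l=1$ and $b_l=\zeta_l$ at frozen coordinates, and $a_l=b_l=0$ elsewhere. Then $J$ is injective by Proposition 3(b), so $\Gamma$ exists.

*Step 2: the continuous variables.* Add unknowns $y\in\mathbb R^m$, $\sigma\in\mathbb R$, $W\in\mathbb S^r$ and $R\in\mathbb R^{r\times r}$. With the abbreviation $Y:=\sigma I+W+RR^T$, impose

$$G^TA(x,y)G=BYB^T,\qquad-\sigma\le2rW_{ij}\le\sigma\ \ \forall i,j,\qquad\operatorname{tr}Y\le2r.\tag{12}$$

At a solution of (11)–(12), we have $\sigma\ge0$ and $\sigma I+W\succeq(\sigma/2)I$. Since $G$ is invertible, $(x,y)\in S$. Also $\sigma\le4$ and $\operatorname{tr}RR^T\le2r$, so the solution set is compact. Conversely, every point of $S$ lifts to a solution with $\sigma=0$ and $W=0$, by Proposition 3(a).

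We show that (11)–(12) is regular. Take a point with residual $\varepsilon$ near a given solution, whose first part we call $u^*$. The constants below depend only on that solution.

By Step 1, $\|u-u^*\|=O(\varepsilon)$. Replace $u$ by $u^*$ and $\sigma$ by $\sigma^+$, and truncate the entries of $W$ so that $2r|W_{ij}|\le\sigma$. The point moves by $O(\varepsilon)$, and its residual remains $O(\varepsilon)$.

With $u^*$ fixed, the pairs $(y,Y)\in\mathbb R^m\times\mathbb S^r$ satisfying the equation in (12) form an affine space. By (10), this space contains $(y^0,I)$. It therefore contains a pair $(y^1,Y+E)$ with $\|y^1-y\|+\|E\|=O(\varepsilon)$. For a large constant $c$, put $\theta:=c\varepsilon$ and

$$y':=(1-\theta)y^1+\theta y^0,\quad\sigma':=(1-\theta)\sigma+\theta,\quad W':=(1-\theta)(W+E),\quad R':=\sqrt{1-\theta}\,R.$$

We may assume $\theta<1$ by shrinking the neighborhood. The corresponding matrix is $Y'=(1-\theta)(Y+E)+\theta I$, so the equation in (12) holds. For $c$ large enough,

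$$2r|W'_{ij}|\le(1-\theta)\sigma+O(\varepsilon)\le\sigma',\qquad\operatorname{tr}Y'\le2r-\theta r+O(\varepsilon)\le2r.$$

We have found a solution at distance $O(\varepsilon)$, as required.

*Step 3: normalization.* The system (11)–(12) has bounded degree and can be written down in polynomial time. The solution set of (11) is finite, so (Q) applies to each of its coordinates. Hence all coordinates of all solutions of (11)–(12) are bounded by $2^{2^h}$, for an integer $h$ given by a fixed polynomial in $\ell$.

Add the equations $\eta_0=1/2$ and $\eta_{i+1}=\eta_i^2$ for $i<h$, which force $\eta_h=2^{-2^h}$. Write each variable $v$ of (11)–(12), other than $x$ and $y$, as $\tilde v/\eta_h$, and clear denominators by an even power of $\eta_h$. Then introduce variables for monomials to make the system quadratic.

By (R2) and (R3), we obtain in polynomial time a regular rational quadratic system in, say, $k$ variables. Its solution set lies in $[-1,1]^k$ and projects onto $S$.

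Apply Proposition 1 with $D=[-1,1]^k$ and radius $\sqrt k$, taking for $M$ an integer larger than the sum of the absolute values of all coefficients. This gives the representation. The numbers $\kappa\ge0$ satisfying (1) form a nonempty half-line, defined by a formula with two blocks of quantifiers. The stated bound on $\kappa$ follows from (Q). □

## 4 Exact penalty via error bounds

Part (a) of the next proposition is Clarke's principle [6]; see also [11, Proposition 4]. Part (b) uses the smoothness of $p$.

**Proposition 4** *Let $(C,p)$ be a representation of $S$, with $\nabla p$ being $M$-Lipschitz, $M>0$. Let $f$ be $L$-Lipschitz on $\pi C$.*

(a) *If $\tau>\kappa L$, then $(P_\tau)$ is exact.*

(b) *If $\tau>2\kappa L$, then at every $z\in C$ with $0<p(z)\le1/(M\kappa^2)$, the objective of $(P_\tau)$ has a negative upper directional derivative in some feasible direction.*

*Proof* Let $z\in C$, let $z'\in T$ be nearest to $z$, and put $\delta:=\|z-z'\|\le\kappa p(z)$. Then

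$$f(\pi z)+\tau p(z)\ge\alpha+(\tau-\kappa L)p(z),$$

which proves (a). Under the assumption of (b),

$$\langle\nabla p(z),z'-z\rangle\le-p(z)+\frac M2\delta^2\le-\frac{p(z)}2\le-\frac{\delta}{2\kappa}.$$

The upper derivative in the direction $z'-z$ is thus at most $(L-\tau/(2\kappa))\delta<0$. □

Together with Corollary 1, this gives the following counterpart, with exponent one, of the penalty theorem of [13].

**Theorem 4** *Let $S$ be a nonempty compact subanalytic set. There are a compact convex set $C$ with $\pi C=\operatorname{co}S$, using at most $2\dim S+3$ auxiliary variables, and a constant $\kappa$ with the following property. For $p(w,t)=t-\|w\|^2$ and every $f$ that is $L$-Lipschitz on $\operatorname{co}S$, the problem $(P_\tau)$ is exact for all $\tau>\kappa L$.*

*Proof* The representation constructed in Theorem 2 satisfies $\pi C=\operatorname{co}S$. Apply Corollary 1 and Proposition 4(a). □

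**Application to 0–1 programming.** Consider the problem treated at the end of [11]:

$$\min\{f(x,y):(x,y)\in K,\ g_i(x,y)\le0\ (i=1,\dots,k),\ x\in\{0,1\}^n\},\tag{13}$$

where $K$ is a polytope and the $g_i$ are convex quadratic functions.

On the continuous relaxation of (13), the exponent $2^{-k}$ obtained in [11] cannot be improved. Take $n=1$, $K=[0,1]^{k+1}$, the constraints $y_1^2\le x$ and $y_{j+1}^2\le y_j$ for $j<k$, and $f=2x-y_k$. The optimal value is zero. For any $\tau$ and any $\gamma>2^{-k}$, the function $f+\tau[x(1-x)]^\gamma$ is negative at $y_j=x^{2^{-j}}$ when $x>0$ is small. Lifting removes this obstruction.

**Theorem 5** *Suppose that (13) is feasible and that its constraints are rational, of bit length $\ell$. Rational linear matrix inequalities may be included among them. One can compute, in time polynomial in $\ell$, convex quadratic inequalities defining a compact set $C$ with $\pi C\subset K$, and a concave quadratic function $p$, with the following property. For every $f$ that is $L$-Lipschitz on $K$, the problem $(P_\tau)$ is an exact penalization of (13) whenever $\tau>2^{2^{P(\ell)}}L$, where $P$ is a fixed polynomial.*

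*Proof* Rational Gaussian elimination writes each $g_i$ as $l_0+\sum_jd_jl_j^2$, with $d_j>0$ and affine functions $l_j$. By Schur complements, $g_i\le0$ is a rational linear matrix inequality. The feasible set therefore has the form (6).

Rescale $y$ by a rational bound on $K$, which can be computed by linear programming. Apply Theorem 3 and undo the scaling. Then add the constraint $(x,y)\in K$ to $C$. This leaves $T$ unchanged and preserves (1). Proposition 4(a) completes the proof. □

If $f$ is a DC function, the resulting problem is a DC program with convex quadratic constraints. If $f$ is linear, it is a concave quadratic minimization problem.

## 5 Conclusion

We have characterized the compact sets that admit, after lifting, a smooth concave penalty with a Lipschitz error bound. For bounded rational mixed 0–1 convex quadratic and semidefinite systems, the lifting can be computed in polynomial time and needs no constraint qualification.

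These results concern the structure of the problems, and we do not claim that they give a practical algorithm. The bound on the penalty parameter is doubly exponential, and the lifting may create feasible local minimizers that the original problem does not have. We also do not know whether Theorem 3 extends to arbitrary bounded nonconvex quadratic systems. For those, Corollary 2 gives a representation but no polynomial bound on its size.
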